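\documentclass[prl,aps,twocolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hF}{\Delta\hat F_N}

\begin{document}
\title{Free energies from unidirectional pulling of Markov molecules:\\
recrossings and a square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many pulls in one direction are needed to measure a
free-energy difference. The molecule is a finite Markov network with
detailed balance and unknown, time-dependent barriers. Its states are
resolved in the force trace and their force branches are known. The
target is a given final state, or a final ensemble that can be sampled.
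We prove an inequality that ties recrossings in forward pulls to the
probability $\omega$ that a forward and a reverse pull have negative
total work. For a two-state molecule that starts mostly folded and is
pulled monotonically, $O(\eps^{-2}/\omega)$ pulls give accuracy $\eps$,
with no model for the rates or for the work tail. For monotone
log-Lipschitz rates with hysteresis, this is optimal up to a polynomial
factor. For any network with log-Lipschitz rates, $1/\omega$ pulls
suffice up to a polynomial factor. In the scaling limit of Palassini and
Ritort with tail exponent $\delta$, the threshold for recovering the
free energy drops from $\lambda=1$ to
$\lambda_*=(\delta-1)(1-2^{-1/(\delta-1)})$, which is sharp. For
Gaussian tails the number of pulls is, to exponential order, the square
root of the number required by the Jarzynski estimator.
\end{abstract}

\maketitle

Folding and binding free energies are now commonly extracted from
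experiments performed far from equilibrium. When a protocol can be run
both forward and backward, the Crooks fluctuation theorem (CFT)
\cite{crooks} leads to the acceptance ratio (AR) estimator
\cite{bennett} of the free-energy difference $\Delta F$, which performs
well on single molecules \cite{collin}.

Often only the forward protocol is available. The usual tool is then the
Jarzynski equality $\la e^{-W}\ra=e^{-\Delta F}$ \cite{JE}, where $W$ is
the work and $k_BT=1$. From $N$ pulls one computes
\beq
\Delta F_N=-\log\frac1N\sum_{i=1}^N e^{-W_i}.
\label{JE}
\eeq
This converges only when $\log N$ reaches the typical dissipation of the
reverse protocol \cite{jarzynski2006,CD}. Extrapolations in $N$ were
proposed to reduce the cost \cite{gore}. Palassini and Ritort \cite{PR}
computed the bias of Eq.~(\ref{JE}) from the Random Energy Model, for a
work distribution (WD) whose lower tail is a compressed exponential of
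exponent $\delta$, and subtracted it. The method succeeded on DNA
hairpins with nearly Gaussian tails. For a strongly dissipative hairpin
the result depended on the assumed $\delta$, and the data indicated that
$\delta$ varies along the tail. Some assumption on the tail is
unavoidable if only the $W_i$ are used, because an unsampled group of low
work values can shift $\Delta F$ by any amount.

The force traces from which the $W_i$ are computed contain more
information. For overdamped diffusions with all coordinates observed,
recent methods recover $\Delta F$ from forward trajectories even at high
dissipation \cite{lee,manikandan}. A hairpin trace, however, shows jumps
between a few states, and the path over the barrier is not resolved. Such
jumps have been used to obtain force-dependent rates, by binning
\cite{ratemaps} or by a parametric likelihood that includes rebinding
\cite{bullerjahn}. Transition counts have also been combined with
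detailed balance in simulations at fixed bias \cite{tram}. These methods
need jumps in both directions. We know of no earlier general bound on how
often a strongly irreversible forward pull supplies them.

In this Letter we prove such a bound, for finite Markov networks with
detailed balance. When the states are resolved, it yields estimators that
need no tail model. Their cost is governed by
\beq
D_{1/2}=-2\log\la e^{-D/2}\ra,\qquad D=W-\Delta F,
\eeq
which for a Gaussian WD is half the mean dissipation. We bound the
asymptotic variance for every network. We then prove finite-$N$ bounds,
for monotonically pulled hairpins and for networks with regular rates,
together with converses. Finally we locate the resulting threshold in the
scaling limit of Ref.~\cite{PR}.

The setting is as follows. The molecule has $S\ge2$ states, and a pull
lasts for $0\le t\le1$. State $x$ has free energy $E_x(t)=g_x+V_x(t)$.
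The Lipschitz function $V_x$, with $V_x(0)=0$, is the work along the
force branch of $x$ and is known. The constants $g_x$ are unknown. The
state $X_t$ jumps along the edges of a graph with rates obeying
\beq
k_{xy}(t)/k_{yx}(t)=e^{E_x(t)-E_y(t)}.
\label{DB}
\eeq
The functions $\log k_{xy}$ are bounded and piecewise continuous, and
otherwise unknown. Each pull starts from equilibrium,
$\pi_0(x)\propto e^{-g_x}$. We write $P$ for the law of the path,
$p_x(t)=P(X_t=x)$, and $J_{xy}=p_xk_{xy}$.

Fix a nonempty set $\cU$ of final states. Let
$\pi_1(x)\propto e^{-E_x(1)}$ on $\cU$, and define
\beq
\Delta F=-\log\frac{\sum_{x\in\cU}e^{-E_x(1)}}{\sum_xe^{-g_x}}.
\label{DF}
\eeq
The data are $N$ independent paths, each accompanied by an independent
sample $Y$ from $\pi_1$. In an unfolding or unbinding experiment $\cU$ is
the single unfolded state, so $Y$ is not needed. If $\cU$ contains all
states, $Y$ is obtained by equilibrating at the end of the pull.

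The work is $W=\int_0^1\dot V_{X_t}(t)\,dt$, and we set $W=+\infty$ if
$X_1\notin\cU$. A reverse pull starts from $\pi_1$ and runs through the
same rates from $t=1$ to $t=0$. It is used only in the analysis. Let $Q$
be the law of its path, indexed by the forward time. Its work is
$W_R=-W$. The CFT for paths \cite{crooks}, in the form that allows a
restricted final ensemble \cite{partial}, states that
\beq
dQ=e^{-D}\,dP.
\label{CFT}
\eeq

Our key parameter is the probability that independent forward and reverse
pulls have negative total work,
\beq
\omega=\Pr(W+W_R<0)+\tfrac12\Pr(W+W_R=0).
\eeq
By Eq.~(\ref{CFT}) and symmetry,
\beq
\omega=\tfrac12\la\min(e^{-D},e^{-D'})\ra,
\label{omega}
\eeq
where $D,D'$ belong to two independent forward pulls. It follows that
\beq
\frac{e^{-D_{1/2}}}{22\,(D_{1/2}+4)}\le\omega\le\tfrac12e^{-D_{1/2}}.
\label{renyi}
\eeq
Indeed, $2\omega e^{D_{1/2}}$ is the mean of $e^{-|D-D'|/2}$ when both
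paths are drawn from the law $e^{(D_{1/2}-D)/2}dP$. This gives the upper
bound. Under that law, each of the events $\pm D>D_{1/2}+3$ has
probability at most $e^{-3/2}<1/4$. The remaining range splits into at
most $D_{1/2}+4$ intervals of length at most $2$. Hence $|D-D'|\le2$ with
probability at least $1/[4(D_{1/2}+4)]$, and the lower bound follows from
$8e<22$. By Jensen's inequality, $D_{1/2}$ never exceeds the mean
dissipation in either direction.

{\it Recrossing inequality --}
Let $A$ be a set of states. A {\it marking} selects, at each time and on
each edge between $A$ and $A^c$, one of the two directions. It may depend
measurably on time, but not on the path. For a hairpin, $A$ is the folded
state and we shall mark refolding.

\begin{theorem}
For every set $A$, every marking and all $0\le s<t\le1$, the probability
$r$ that a forward pull makes a marked jump during $(s,t)$ satisfies
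\beq
\omega\le 2r+P(X_s\notin A)+Q(X_t\in A).
\label{recross}
\eeq
\label{th:recross}
\end{theorem}

The inequality holds for any number of states and any rates.

\begin{proof}
We use an argument of Neyman--Pearson type. Let $T$ be any function of
the path with values in $[0,\infty]$. For independent paths $X\sim P$ and
$X'\sim Q$, Eqs.~(\ref{CFT}) and (\ref{omega}) and symmetry give
\[
\Pr[T(X')\le T(X)]\ge
\la\min(e^{-D},e^{-D'});\,T'\le T\ra\ge\omega.
\]
Therefore, if $Q(T\le z)\le c_0+c_1z$ for all finite $z\ge0$, then
\beq
\omega\le P(T=\infty)+c_0+c_1\la T;\,T<\infty\ra.
\label{NP}
\eeq

Let $L$ be the integral over $(s,t)$ of the total rate of marked jumps
out of the current state. It takes the same value whether the path is
read forward or backward. Stopping the forward pull at its first marked
jump shows that $r$ is the mean of this integral up to that jump. Hence
\beq
\la L;\,\text{no marked jump}\ra\le r.
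\label{comp}
\eeq
Likewise, the reverse pull makes on average at most $z$ marked jumps
before its own integrated rate exceeds $z$. So the probability that it
makes a marked jump and has $L\le z$ is at most $z$.

Set $T=L$ if $X_s\in A$ and the path, read forward, has no marked jump in
$(s,t)$. Otherwise set $T=\infty$. A path with $T<\infty$ and
$X_t\notin A$ leaves $A$ by an unmarked jump $x\to y$. The direction
$y\to x$ is then marked, and this is the jump that the reverse pull
makes. Thus $Q(T\le z)\le Q(X_t\in A)+z$. Also
$P(T=\infty)\le P(X_s\notin A)+r$. Equations (\ref{NP}) and (\ref{comp})
now give Eq.~(\ref{recross}).
\end{proof}

{\it Recrossing estimator --}
Superpose the $N$ traces, and let $n_x(t)$ be the number in state $x$
just before time $t$. Given that one of them crosses the edge $\{x,y\}$
at time $t$, the direction is $x\to y$ with probability
\beq
w_{xy}=\frac{n_xk_{xy}}{n_xk_{xy}+n_yk_{yx}}
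=\frac{n_xe^{E_x(t)}}{n_xe^{E_x(t)}+n_ye^{E_y(t)}}.
\eeq
The unknown barrier has cancelled, as the baseline hazard does in Cox's
partial likelihood \cite{cox}. We maximize the concave function
\beq
\ell(g)=\sum_{\text{jumps }x\to y}\log w_{xy}
+\sum_{i=1}^N\log[\pi_0(X_0^i)\,\pi_1(Y^i)]
\label{ell}
\eeq
over $g$, which matters only up to an additive constant. Inserting a
maximizer in Eq.~(\ref{DF}) defines $\hF$. The weights $w_{xy}$ are Fermi
functions, as in the AR method, and backward jumps take the place of
reverse pulls.

\begin{theorem}
For every fixed network and protocol, $\sqrt N(\hF-\Delta F)$ converges
in law to a centered Gaussian of variance $\sigma^2\le16/\omega$.
\label{th:var}
\end{theorem}

\begin{proof}
The limit law follows by the standard argument for partial likelihoods
\cite{AG}. For a function $v$ on the states, put
\begin{align*}
I(v)={}&\Var_{\pi_0}v+\Var_{\pi_1}v\\
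&+\sum_{\{x,y\}}(v_x-v_y)^2\int_0^1
\frac{J_{xy}J_{yx}}{J_{xy}+J_{yx}}\,dt .
\end{align*}
This is positive unless $v$ is constant. Differentiate $\ell$ along $v$
at the true $g$. The jump part is $\sum w_{yx}(v_x-v_y)$. Its compensator
vanishes, so it is an integral against the compensated jump counts. Since
$n_x/N\to p_x>0$, replacing $w$ by its limit in this integral changes it
by $o(\sqrt N)$ in $L^2$. The derivative then becomes a sum of $N$
i.i.d.\ centered terms of variance $I(v)$. In probability, the second
derivative is $-NI(v)+o(N)$ and the third derivatives are uniformly
$O(N)$. By concavity, the maximizer is asymptotically Gaussian with
covariance $(NI)^{-1}$. The derivative of Eq.~(\ref{DF}) along $v$ is the
difference of means $\pi_1v-\pi_0v$. Hence
$\sigma^2=\sup_v(\pi_1v-\pi_0v)^2/I(v)$.

It remains to show that $\omega\le16I(v)$ whenever $\pi_0v=0$ and
$\pi_1v=1$. We use a pair of forward and backward martingales, a device
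due to Lyons and Zheng in the stationary case \cite{LZ}. On every edge
and at every time, mark the direction of smaller flux $J$, breaking ties
by a fixed rule. For $j=1,2$ let
\[
L_j=\int_0^1\sum_{y:\,X_t\to y\ \rm marked}
k_{X_ty}\,(v_y-v_{X_t})^j\,dt .
\]
With sums running over the jumps $x\to y$ of the path read forward,
define
\begin{align*}
G&=v_{X_0}+\sum_{\rm marked}(v_y-v_x)-L_1,\\
G'&=v_{X_1}-1+\sum_{\rm unmarked}(v_x-v_y)-L_1.
\end{align*}
The increments telescope, so $G-G'=1$. Under $P$, $G$ is the final value
of a martingale, and $\la G^2\ra=\Var_{\pi_0}v+\la L_2\ra$. Under $Q$,
the unmarked jumps are the marked jumps of the reverse pull. So $G'$ is
the final value of a martingale in reverse time, with predictable
variation $L_2$. Stopping it when that variation exceeds $z$ gives
\[
Q(|G'|\ge\tfrac12,\ L_2\le z)\le4(\Var_{\pi_1}v+z).
\]
Take $T=L_2$ if $G<1/2$, and $T=\infty$ otherwise. Equation (\ref{NP})
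yields
\[
\omega\le4\Var_{\pi_0}v+4\Var_{\pi_1}v+8\la L_2\ra\le16I(v),
\]
where we used $\min(J,J')\le2JJ'/(J+J')$.
\end{proof}

This bounds the price of giving up the reverse protocol. With $N$ pulls
in each direction, the AR estimator has asymptotic variance
$\sigma_{AR}^2/N$, where $\sigma_{AR}^2+2=1/\la(1+e^D)^{-1}\ra$
\cite{bennett}. Equation (\ref{omega}) gives
$2\omega\ge\la(1+e^D)^{-1}\ra^2$. Therefore
\beq
\sigma^2\le32\,(\sigma_{AR}^2+2)^2 .
\eeq

{\it Finite-$N$ bounds for hairpins --}
An asymptotic variance does not tell us when the asymptotic regime
begins. For two-state molecules, Eq.~(\ref{ell}) works as soon as
$N\omega$ is large. Call the states F and U, take $\cU=\{U\}$, and write
$a=k_{FU}$, $b=k_{UF}$. Below, $c$ and $C$ denote positive absolute
constants.

\begin{theorem}
(i) Suppose that $E_U-E_F$ is nonincreasing and $\pi_0(U)\le1/2$. For all
$N$ and $0<\eps\le1$, with probability at least
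$1-Ce^{-c\eps^2N\omega}$, the estimator $\hF$ exists and
$|\hF-\Delta F|\le\eps$.

(ii) Suppose that $a$ is nondecreasing, $b$ is nonincreasing, and
$\log a$, $\log b$ are $\Lambda$-Lipschitz with $\Lambda\ge1$. Suppose
also that the pull is hysteretic, in the sense that $b(0)\ge1$ and at
some time both $a,b\le1$. For $u>1$, consider a second molecule with the
same $V$ and with rates $a$ and $ub$. If $N\le c/(u\Lambda^2\omega)$,
then on one of the two molecules any estimator errs by at least
$\frac12\log\frac{1+u}2$ with probability at least $3/8$.
\label{th:hairpin}
\end{theorem}

Part (i) needs no model or smoothness bound for the barrier. Part (ii)
applies even when the rates are known up to one constant factor.

\begin{proof}[Proof of (i)]
Let $\theta=g_U-g_F$. Then $\Delta F=V_U(1)+\log(1+e^\theta)$ is
$1$-Lipschitz in $\theta$. By concavity, it suffices to show that
$\ell(\theta')<\ell(\theta)$ for both values $\theta'=\theta\pm\eps$.

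View the $N$ initial states, followed by the directions of all jumps in
time order, as a sequence of binary trials. Let $w$ and $w'$ be the
conditional probabilities of an outcome under $\theta$ and $\theta'$.
Call the outcome {\it informative} if $w\le4/5$. Let $w_{\min}$ be the
smaller of the two probabilities under $\theta$. An informative outcome
occurs with probability at most $5w_{\min}$. The log-odds under $\theta$
and $\theta'$ differ by $\eps$, so $w'\le ew$ and
\[
1-\sum\sqrt{ww'}=\tfrac12\sum(\sqrt w-\sqrt{w'})^2\ge c\eps^2w_{\min}.
\]
Give each trial the factor $\sqrt{w'/w}$, multiplied by $e^{c'\eps^2}$ if
the outcome is informative. For a small absolute $c'>0$, each factor has
conditional mean at most $1$. Markov's inequality for their product shows
that the number $n$ of informative outcomes satisfies
\[
\Pr[\ell(\theta')\ge\ell(\theta),\ n\ge N\omega/16]
\le e^{-c'\eps^2N\omega/16}.
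\]

It remains to prove $\Pr(n<N\omega/16)\le Ce^{-cN\omega}$, and we may
assume that $N\omega$ is large. If $\pi_0(U)\ge\omega/8$, this is the
Chernoff bound for the number of pulls starting in U.

Suppose that $\pi_0(U)<\omega/8$. The master equation reads
$\dot p_U=(a+b)(p_U^{\rm eq}-p_U)$, where the equilibrium weight
$p_U^{\rm eq}$ is nondecreasing and equals $p_U$ at time $0$. Hence
$p_U\le p_U^{\rm eq}$, so $p_U$ is nondecreasing and $J_{UF}\le J_{FU}$.
The same reasoning for the reverse pull gives
$Q(X_t=F)\le p_F^{\rm eq}(t)\le p_F(t)$.

By Eq.~(\ref{omega}), $p_U(1)\ge2\omega$. Let $s$ be the first time at
which $p_U=\omega/8$. Let $t$ be the first time at which $p_F=\omega/8$,
or $t=1$ if there is none. Apply Theorem~\ref{th:recross} with $A=\{F\}$
and refolding marked. Both boundary terms are at most $\omega/8$. Thus a
pull refolds during $(s,t)$ with probability $r\ge3\omega/8$.

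Consider the first such refolding of a given pull. The other pulls are
independent of it, and $p_F,p_U\ge\omega/8$ at that time. Except with
probability $Ce^{-cN\omega}$, we therefore have $n_U\le2Np_U$ and
$n_F\ge Np_F/2$. In that case $n_Ub/(n_Fa)\le4J_{UF}/J_{FU}\le4$, so the
jump is informative. By the Chernoff bound, at least $Nr/2$ pulls refold
during $(s,t)$. By Markov's inequality, at most $Nr/4$ of their first
refoldings are uninformative. Each statement fails with probability at
most $Ce^{-cN\omega}$. Together they give $n\ge Nr/4\ge N\omega/16$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $m$ be the maximum of $ab$ over the times at which $a,b\le1$,
attained at $t_*$. Let $s$ be the first time at which $b=1$. Then
$a(s)\le1$, and so $\pi_0(U)\le a(0)\le a(s)\le m$. We also have
$p_U\le\min(1,2a)$. After time $s$ this gives $p_Ub\le2m$: the bound is
immediate while $a\le1$, and once $a$ has reached $1$ we have $b\le m$.
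Hence $L=\int_s^1b\,\mathbf 1_{\{X_t=U\}}dt$ has mean at most $2m$.

With probability at least $1-4m$, a path stays in F until time $s$ and
never refolds. On such paths the law $P'$ of the second molecule obeys
$dP'/dP\ge e^{-(u-1)L}\ge1-(u-1)L$. The total variation distance between
$P$ and $P'$ is therefore at most $4um$.

Take an interval of length $1/\Lambda$ in $[0,1]$ containing $t_*$. On
it, $a$ and $b$ are within a factor $e$ of their values at $t_*$. A path
with a single jump $F\to U$, at a time $t$ in this interval, has survival
factor $\exp(-\int_0^ta-\int_t^1b)\ge e^{-e}$. Since $\pi_0(F)\ge1/2$,
its density is at least $c\,a(t_*)$ under $P$ and $c\,b(t_*)$ under $Q$.
Equation (\ref{omega}) says that
$2\omega=\int\min(P\otimes Q,Q\otimes P)$. Thus
$\omega\ge cm/\Lambda^2$.

Under the stated bound on $N$, the two laws of the full data are then
within total variation $1/4$. Since $\theta\ge0$, the two free energies
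differ by at least $\log[(1+u)/2]$. No estimate is closer than half this
gap to both. The two error probabilities therefore sum to at least $3/4$,
which is Le Cam's two-point argument \cite{tsybakov}.
\end{proof}

{\it Finite-$N$ bounds for networks --}
A short-lived intermediate may be unoccupied in all $N$ traces at most
instants. For general networks we therefore pool the data over time.
Divide $[0,1]$ into $M$ equal bins, and fix $0<\eta\le1$. Call a molecule
{\it regular} if each $\log k_{xy}$ varies by at most $\eta$ within each
bin.

Normalize $\sum_xe^{-g_x}=1$. Then
\begin{align}
g_x-0&=-\log\pi_0(x),\nonumber\\
g_x-g_y&=\log[k_{xy}(t)/k_{yx}(t)]-V_x(t)+V_y(t),\label{links}\\
g_x-\Delta F&=-\log\pi_1(x)-V_x(1),\qquad x\in\cU.\nonumber
\end{align}
Regard these identities as links in a graph. Its nodes are the states, a
source with value $0$, and a sink with value $\Delta F$. Each edge gives
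one link per bin, with $t$ the midpoint of the bin.

Count the occurrences of $X_0=x$, of $Y=x$, and of jumps $x\to y$ in each
bin. There are at most $K=2MS^2$ counts. Estimate $\pi_0$ and $\pi_1$ by
frequencies. Estimate $k_{xy}$ by its count divided by the total time
spent in $x$ during the bin, as in a rate map \cite{ratemaps}. Given
$0<\gamma<1$, keep a link only if every count entering it is at least
\[
n_0=4\eta^{-2}\log(3K/\gamma).
\]
The {\it chain estimator} sums Eqs.~(\ref{links}) along any simple path
of kept links from source to sink. If there is no such path, it returns
no value.

Its cost is set by the bottleneck
\beq
\xi=\min\,[\,\pi_0(A^c)+\pi_1(A)+r\,]\ \ge\ \omega/2 .
\label{xi}
\eeq
The minimum is over all sets $A$ and all markings that are constant on
bins, and $r$ is the probability of a marked jump during the pull. The
inequality is Theorem~\ref{th:recross}.

\begin{theorem}
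Consider any regular molecule.

(i) For every $N$, the probability that the chain estimator returns a
value in error by more than $4S\eta$ is at most $\gamma$. If
$N\ge2Kn_0/\xi$, then with probability at least $1-\gamma$ it returns a
value within $4S\eta$ of $\Delta F$.

(ii) If $N\xi<1/7$, there is a second regular molecule with the same $V$
such that, on one of the two, any estimator errs by at least
$\frac12\log[1/(7N\xi)]$ with probability at least $3/8$.
\label{th:net}
\end{theorem}

Thus, within the regular class, $1/\xi$ is the optimal number of pulls
for each molecule, up to a polynomial factor. The error bar is also valid
when $N$ is too small, so $\xi$ need not be known.

\begin{proof}
(i) For a count $n$, let $\bar n$ denote $N\pi_0(x)$, $N\pi_1(x)$ or
$\int_{\rm bin}n_xk_{xy}\,dt$, as appropriate. For every real $z$, the
variable $\exp[zn-(e^z-1)\bar n]$ has mean at most $1$. Except with
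probability $2\gamma/3$, all counts therefore satisfy
\[
\pm\eta n-(e^{\pm\eta}-1)\bar n\le\eta^2n_0/4 .
\]
Now $1-e^{-\eta}\le\eta-\eta^2/4$ and $\eta+\eta^2/4\le e^\eta-1$. So
$n\ge n_0$ implies $|\log(n/\bar n)|\le\eta$. A kept link to the source
or sink then has error at most $\eta$. By regularity, any other kept link
has error at most $4\eta$. A simple path has at most $S-1$ links of the
second kind, which gives the error bound.

Call a count {\it likely} if a single pull contributes to it with
probability at least $\xi/K$. We claim that the links made of likely
counts connect source to sink. If not, let $A$ be the set of states that
they connect to the source. The counts of $X_0=x$ for $x\notin A$, and of
$Y=x$ for $x\in A$, are unlikely. In each bin, every edge between $A$ and
$A^c$ has an unlikely direction, which we mark. The bracket in
Eq.~(\ref{xi}) is then smaller than $\xi$, a contradiction. If
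$N\ge2Kn_0/\xi$, each likely count falls below $n_0$ with probability at
most $e^{-n_0/4}\le\gamma/(3K)$. A union bound finishes the proof.

(ii) Take a minimizer in Eq.~(\ref{xi}) and set $u=1/(4N\xi)$. Raise $g$
by $\log u$ on $A^c$. Restore Eq.~(\ref{DB}) by multiplying the marked
rates into $A$ by $u$, and dividing the marked rates out of $A$ by $u$.
The new molecule is regular. On paths that start in $A$ and have no
marked jump, $dP'/dP\ge1-(u-1)L$, with $L$ as in Eq.~(\ref{comp}). So the
path laws are within total variation $\pi_0(A^c)+ur$. The laws of $Y$ are
within $u\pi_1(A)$. The laws of the full data are thus within
$Nu\xi=1/4$. The free energy has increased by
\[
\log\frac{\pi_0(A)+\pi_0(A^c)/u}{\pi_1(A)+\pi_1(A^c)/u}
\ge\log\frac{3u}5\ge\log\frac1{7N\xi},
\]
and the two-point argument applies.
\end{proof}

Suppose that all log-rates are $\Lambda$-Lipschitz, with a known
$\Lambda\ge1$. For Bell-type rates, $\Lambda$ is of the order of the
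force range times the molecular extension. Given $0<\eps\le1$, take
$\eta=\eps/(4S)$ and $M=\lceil\Lambda/\eta\rceil$. By Eqs.~(\ref{renyi})
and (\ref{xi}), accuracy $\eps$ is reached with probability at least
$1-\gamma$ once
\beq
N\ge C\,\frac{S^5\Lambda}{\eps^3}\,
\log\!\Big(\frac{S\Lambda}{\eps\gamma}\Big)\,(1+D_{1/2})\,e^{D_{1/2}}.
\label{cost}
\eeq
We have not tried to optimize the prefactor.

{\it Scaling limit --}
Reference \cite{PR} considers lower tails proportional, up to a power, to
$\exp[-(|W-W_c|/\Omega)^\delta]$ with $\delta>1$. It lets
$\Omega\to\infty$ at fixed $\lambda$, where
\[
\mu=(\delta-1)(\Omega/\delta)^{\delta/(\delta-1)},\qquad
\lambda=(\delta-1)\frac{\log N}{\mu}.
\]
In that limit the bias of Eq.~(\ref{JE}) is of order $\mu$ for all
$\lambda<1$, and
\beq
\log\la e^{-zD}\ra=\mu\,(z^{\delta/(\delta-1)}-z)+o(\mu).
\label{cgf}
\eeq
Consider any family of molecules satisfying Eq.~(\ref{cgf}) at the single
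point $z=1/2$. By Eq.~(\ref{renyi}), $N\omega$ is exponentially large or
small in $\mu$ according as $\lambda$ lies above or below
\beq
\lambda_*(\delta)=(\delta-1)\big(1-2^{-1/(\delta-1)}\big)<\log2 .
\label{lstar}
\eeq
For $\lambda>\lambda_*$ the estimation error therefore tends to zero in
probability. This holds for the hairpins of
Theorem~\ref{th:hairpin}(i) and, by Eq.~(\ref{cost}), for networks with
$S,\Lambda=e^{o(\mu)}$.

Gaussian tails give $\lambda_*=1/2$, which is the square-root law. The
value $\delta=3/2$, used in Ref.~\cite{PR} for the strongly dissipative
hairpin, gives $\lambda_*=3/8$. As $\delta\to1$, where the tail
correction breaks down, $\lambda_*\to0$. Neither of our estimators uses
$\delta$. If $\delta$ varies along the tail, the theorems apply unchanged
and only the value of $\omega$ is affected.

The threshold (\ref{lstar}) cannot be lowered for any $\delta>1$. Put
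$d=\mu/(\delta-1)$ and $\nu=\mu/\log\mu$. Consider the hairpin with
$E_F-E_U=h(t)=d(\delta t-1)$ and
\[
a(t)=\nu e^{-d(1-t)^\delta},\qquad b(t)=a(t)e^{-h(t)}.
\]
A single jump at time $t$ dissipates $h(t)+o(1)$, and
$d(1-t)^\delta=[(\mu-h)/\Omega]^\delta$ is the prescribed tail exponent.
For large $\mu$ the hypotheses of Theorem~\ref{th:hairpin}(ii) hold with
$\Lambda=\delta d$, since $b(0)=\nu$ and both rates are small at $t=1/2$.

To check Eq.~(\ref{cgf}) for $0<z\le1$, write
$\la e^{-zD}\ra=\int dP^{1-z}dQ^z$ as a sum over paths ending in U. Both
rates are at most $\nu$, so survival factors lie in $[e^{-\nu},1]$ and
each jump contributes a factor at most $\nu$. A path that stays in U
contributes at most $a(0)e^{-zh(0)}$. Every other path has an unfolding,
whose factor is $ae^{-zh}$. Summing over the number of jumps bounds the
total by $Ce^\nu\max_tae^{-zh}$. Paths with one jump give at least
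$ce^{-\nu}\Lambda^{-1}\max_tae^{-zh}$. The maximum is at
$1-t=z^{1/(\delta-1)}$, and since $\nu=o(\mu)$ we obtain
Eq.~(\ref{cgf}).

If $\lambda<\lambda_*$, Theorem~\ref{th:hairpin}(ii) applies with
$\log u$ proportional to $\mu$. With probability at least $3/8$, every
estimator then errs by an amount of order $\mu$, either on this hairpin
or on one that differs only by a constant factor in its refolding rate.

In summary, for Markov molecules with resolved states, recrossings in
forward pulls can replace both the reverse protocol and a model of the
work tail. Under the conditions of Theorems~\ref{th:hairpin} and
\ref{th:net}, $e^{D_{1/2}}$ pulls suffice up to polynomial factors, and
the hysteretic hairpins of Theorem~\ref{th:hairpin}(ii) require that
many. The results do not cover hidden states, missed jumps, or data
reduced to total work values. We have not tested the estimators on
experiments. Equation (\ref{ell}) needs only the state assignments and
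force branches, so it can be applied to existing force--distance records.

\end{document}
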